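# Minimax Regret of Matched Learning and the Spectrum of the Matching Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched learning (M-learning) estimates an individualized treatment rule by comparing similar patients on opposite treatments, weighting each comparison by a nondecreasing function $g$ of the outcome difference. We study how the choice of $g$ limits the attainable regret. We assume bounded outcomes with bounded conditional densities, a geometric noise exponent $\alpha\ge s/d$, and a joint density of treatment and $d$ covariates that is bounded below. This density and the expected pairwise comparisons are $s$-Hölder in the covariates.

The function $g$ defines an integral operator whose singular values have a summability exponent $q\in[0,1]$. Suppose this operator has infinite rank and meets two regularity conditions, which we verify for the sign, fractional power, Huber and hyperbolic tangent weights. Then the minimax regret exponent is
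$$\min\Big\{\frac1{2+1/\alpha},\ \frac{2}{q+d/s+1/\alpha}\Big\}.$$
For nonlinear $g$ of finite rank, $q+d/s$ is replaced by $2+d/(2s)$. The lower bounds hold even in randomized trials. The upper bounds use a separate caliper for each band of the spectrum. In the regular infinite-rank case with $d>2s$, we also show that pair weights depending only on covariates and treatments cannot estimate the difference in value between the two treatments at the optimal rate.

**Keywords:** Individualized treatment rules; Matching; Minimax lower bounds; Pairwise comparisons; Singular values

## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's characteristics. Most learning methods, including regression-based methods (Qian & Murphy, 2011) and outcome weighted learning (Zhao et al., 2012), judge a rule by its mean outcome. When outcomes are skewed, or only their ordering is trusted, one may prefer to ask how a patient on one treatment fares against a similar patient on the other.

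M-learning (Wu, Zeng & Wang, 2020) accommodates both aims through a matching function $g$. The choice $g(x)=x$ compares means, $g(x)=1$ compares ranks, and intermediate choices limit the influence of large differences. Wu et al. give a regret bound under one derivative of smoothness and a geometric noise condition. The bound has the same form for every $g$, and with $d$ covariates its nearest-neighbor term is at least of order $n^{-1/(d+2)}$. They leave open how far the bound can be improved, and whether the answer depends on $g$.

Closely related targets have since been studied by Petit et al. (2025), Even and Josse (2025) and Parnas et al. (2026), whose results include consistent nearest-neighbor estimators and efficient influence functions. The closest minimax theory concerns quadratic and bilinear functionals of finitely many smooth functions. There the root-$n$ rate requires $d/s\le4$, and otherwise the rate is $n^{-4s/(4s+d)}$ under suitable conditions on the design (Birgé & Massart, 1995; Robins et al., 2008, 2009). Localized versions describe conditional average treatment effects and their level sets (Bonvini et al., 2023; Kennedy et al., 2024; Liu & Neykov, 2026).

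In this paper, we show that these familiar rates are correct for nonlinear matching functions of finite rank, such as $x^3$, but can be unattainable for the usual robust choices. For those choices the exponent is governed by the singular values of a comparison operator. Under the conditions of Section 3, the threshold $d/s=4$ becomes $d/s=4-q$, where $q=1$ for ranks and $q=1/2$ for Huber weights. In high dimension the exponent is about half the familiar one, even for an analytic function such as $\tanh$. The main step in the lower bound shows that singular functions of the operator cannot concentrate, so they can be used to perturb a bounded density. We also construct a matching procedure that attains the exponent, and we quantify the loss from choosing pair weights without using outcomes.

## 2 Methodology

### 2.1 Matching-Based Value Function

We observe $n$ independent copies of $(H,A,R)$, with covariates $H\in[0,1]^d$, treatment $A\in\{-1,1\}$ and outcome $R\in[-L,L]$. Let $p_a(h)$ be the joint density of $(H,A)$, and let $f_a^h$ be the conditional density of $R$. Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and not identically zero on $(0,2L)$, and put $\psi(x)=\operatorname{sign}(x)g(|x|)$. We call $g$ *nonlinear* if it is not proportional to $x$ on $(0,2L)$.

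Given $H$, draw $R_1$ and $R_{-1}$ independently from $f_1^H$ and $f_{-1}^H$. For a rule $\mathscr D$ with values in $\{-1,1\}$, the limiting value function in Theorem 3.1 of Wu et al. (2020) is
$$V(\mathscr D;g)=E\big[I\{R_{\mathscr D(H)}\ge R_{-\mathscr D(H)}\}\,g(|R_1-R_{-1}|)\big].$$
It is maximized by the sign of $\Delta(h)=E[\psi(R_1-R_{-1})\mid H=h]$. The regret of $\mathscr D$ is
$$\operatorname{Reg}(\mathscr D)=\max_{\mathscr D'}V(\mathscr D';g)-V(\mathscr D;g)=E\big[|\Delta(H)|\,I\{\mathscr D(H)\Delta(H)<0\}\big].$$

### 2.2 The Comparison Operator

On the real space $L^2[-L,L]$, with norm $\|\cdot\|$, define
$$(Tu)(r)=(T_Lu)(r)=\int_{-L}^L\psi(r-r')u(r')\,dr'.$$
This operator is Hilbert–Schmidt and skew-adjoint, and $\Delta(h)=\langle f_1^h,Tf_{-1}^h\rangle$. Write $\lambda_k=\lambda_k(L)$ for its singular values in decreasing order, and let
$$q=q(L)=\inf\Big\{\nu>0:\sum_k\lambda_k^\nu<\infty\Big\}.$$

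For $L<L'$, $T_L$ is a compression of $T_{L'}$, so $\lambda_k(L)$ and $q(L)$ are nondecreasing in $L$. Let $\chi$ be a smooth cutoff that equals one on $[-2L,2L]$ and is supported in $(-3L,3L)$. Then $T_L$ is also a compression of convolution by $\chi\psi$ on a circle of length $6L$. Since $\chi\psi$ has bounded variation, its Fourier coefficients are $O(1/k)$. Hence $\lambda_k=O(1/k)$ and $0\le q\le1$.

### 2.3 M-Learning with Spectral Calipers

Set $\sigma_j=2^{-j}\lambda_1$ for $j\ge1$. Let $P_j$ project onto the singular functions with singular values in $(\sigma_j,2\sigma_j]$, and let $N_j$ be its rank. Since $T^*T=-T^2$, this projection commutes with $T$. Let $\psi_j(r,r')$ be the kernel of $TP_j$. These kernels depend only on $g$ and $L$.

Call the numbers $1,1/2,1/4,\dots$ dyadic. For dyadic $\delta$, let $\Pi_\delta$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree less than $s$ on each grid cube of side $\delta$. Its kernel $K_\delta(h,h')$ is $O(\delta^{-d})$ and vanishes unless $h$ and $h'$ share a cube. For $s\le1$ it equals $\delta^{-d}$ on such pairs, so it matches subjects within a caliper.

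Given a target accuracy $\epsilon\in(0,1)$, choose the following.

- $J$ is the smallest positive integer with $\sigma_J\le\epsilon$, and $\beta_j=\max\{j^{-2},(J+1-j)^{-2}\}$.
- $\delta_j$ is the largest dyadic number not exceeding $\min\{n^{-1/d},(\epsilon\beta_j\sigma_j)^{1/(2s)}\}$.
- $t$ is the smallest dyadic number not less than $\epsilon^{1/(\alpha d)}$.

The parameters $s$ and $\alpha$ are defined in Section 3. On each grid cube $Q$ of side $t$, the rule $\widehat{\mathscr D}$ is the sign, with ties broken arbitrarily, of
$$\hat\theta_Q=\frac1{n(n-1)}\sum_{i\ne i'}I(H_i\in Q,A_i=1,A_{i'}=-1)\sum_{j=1}^JK_{\delta_j}(H_i,H_{i'})\,\psi_j(R_i,R_{i'}).\tag{1}$$
Each band contributes a projection U-statistic of the kind used by Laurent (1996) and Robins et al. (2008). The new feature is that the caliper depends on the singular value.

## 3 Theoretical Properties

Let $\|\cdot\|_s$ be the Hölder norm of order $s>0$. It controls derivatives through order $m=\lceil s\rceil-1$ and the $(s-m)$-Hölder constants of those of order $m$. Define
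$$m_a(r,h)=E[\psi(R-r)\mid A=a,H=h]=-(Tf_a^h)(r).$$
Fix constants $c_0\in(0,1/2]$, $C_0\ge1+g(2L)$, $C_1>0$ and $C_2\ge1/L$. We assume the following.

**(C.1)** For both treatments, $p_a\ge c_0$, $\|p_a\|_s\le C_0$, and $\|m_a(r,\cdot)\|_s\le C_0$ for every $r\in[-L,L]$.

**(C.2)** With $\tau_h$ the distance from $h$ to $\{\Delta=0\}$, taken to be infinite if this set is empty,
$$E\big[|\Delta(H)|\exp(-\tau_H^2/x)\big]\le C_1x^{\alpha d/2},\qquad x>0.$$
We also allow $\alpha=\infty$, which means that $\Delta$ has no zero, and then $1/\alpha=0$.

**(C.3)** $f_a^h\le C_2$ for all $a$ and $h$.

The difference $m_1-m_{-1}$ is the function $\Delta_g(r,h)$ of Wu et al. For $g(x)=x$ and $s=1$, (C.1) is a uniform version of their (A.1), with overlap and a smooth propensity score added. Condition (C.2) is their (A.2) with $f^*=\Delta$, and originates with Steinwart and Scovel (2007). Condition (C.3) is additional. Our lower bounds remain valid if any of these restrictions is removed.

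Let $\mathscr P$ be the class satisfying (C.1)–(C.3). Let $\mathscr P_0\subset\mathscr P$ consist of the balanced randomized trials with uniform covariates, so that $p_a\equiv1/2$. Put $\kappa=d/s$ and
$$\rho_1=\frac1{2+1/\alpha},\qquad \rho_2=\frac2{2+\kappa/2+1/\alpha},\qquad \rho_3(\nu)=\frac2{\nu+\kappa+1/\alpha}.$$
Throughout, $c$ and $C$ are positive constants that may depend on $g$ and the fixed parameters, but not on $n$.

### 3.1 Convergence Rate with Spectral Calipers

**Theorem 3.1** *Let $\alpha\in(0,\infty]$. The rule defined by (1) satisfies $\sup_{\mathscr P}E\operatorname{Reg}(\widehat{\mathscr D})\le C\epsilon$ in each of the following cases:*

*(a) $T$ has finite rank and $\epsilon=n^{-\min(\rho_1,\rho_2)}$;*

*(b) $\lambda_k=O(k^{-1/\nu})$ for some $\nu>0$ and $\epsilon=n^{-\min\{\rho_1,\rho_3(\nu)\}}$.*

All proofs are in the Appendix. Case (b) applies to every $g$ with $\nu=1$. For $s=1$ and $\alpha>1/d$, its exponent then exceeds $1/(d+2)$.

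### 3.2 Minimax Lower Bounds

Let $\mathcal R_n=\inf_{\widehat{\mathscr D}}\sup_PE_P\operatorname{Reg}(\widehat{\mathscr D})$, where the infimum is over all learning procedures. The *exponent* of a sequence $x_n$ is $\sup\{\rho:x_n=O(n^{-\rho})\}$. We call $g$ *regular* if it satisfies two conditions.

**(G.1)** The function $q(\cdot)$ is right-continuous at $L$.

**(G.2)** $T$ has infinite rank, and $\liminf_k k^{-1}\log\log(1/\lambda_k)=0$.

By monotonicity, any given $g$ satisfies (G.1) for all but countably many $L$. Among operators of infinite rank, (G.2) excludes only doubly exponential decay. It is automatic when $q>0$.

**Theorem 3.2** *Let $\alpha\in[s/d,\infty]$ and let $g$ be nonlinear. The following statements hold whether the supremum in $\mathcal R_n$ is over $\mathscr P$ or over $\mathscr P_0$.*

*(a) For all large $n$, $\mathcal R_n\ge cn^{-\min(\rho_1,\rho_2)}$. If $T$ has finite rank, this is the exact order of $\mathcal R_n$.*

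*(b) If $g$ is regular, the exponent of $\mathcal R_n$ is*
$$\rho^*=\min\Big\{\frac1{2+1/\alpha},\ \frac2{q+d/s+1/\alpha}\Big\}.$$

*(c) If $q>0$, and both $\lambda_k(L)$ and $\lambda_k(L')$ are of exact order $k^{-1/q}$ for some $L'>L$, then for all large $n$,*
$$c\,n^{-\rho^*}/\log n\le\mathcal R_n\le Cn^{-\rho^*}.$$

**Remark 1.** For $g(x)=x$ and $\alpha\ge s/d$, the minimax regret over $\mathscr P_0$ is of order $n^{-\rho_1}$, as shown in the Appendix. The slower rates in Theorem 3.2 are therefore caused by the matching function. They persist when there is no confounding and one treatment is best for everyone.

**Remark 2.** Estimators based on influence functions leave a remainder of the form $\langle u,Tv\rangle$, where $u$ and $v$ are errors in the two conditional densities. Condition (C.1) controls $Tu$ and $Tv$. In finite rank, the remainder is at most $C\|Tu\|\|Tv\|$. In infinite rank, it can be as large as $\|Tu\|$ itself for $u$ and $v$ of unit norm. Part (b) shows that no procedure avoids this loss.

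### 3.3 Matching on Covariates Alone

Consider the contrast $\Theta=V(1;g)-V(-1;g)=E\Delta(H)$ between the two constant rules. Call an estimator *outcome-blind* if it has the form
$$\hat\Theta=\sum_{i:A_i=1}\ \sum_{j:A_j=-1}w_{ij}\,\psi(R_i-R_j),\tag{2}$$
where the real weights are arbitrary functions of all covariates and treatments. The empirical value function (2) of Wu et al. gives such an estimator for any metric, caliper or number of neighbors chosen without the outcomes.

**Theorem 3.3** *Let $g$ be regular and $\kappa>2$. Consider the maximal root mean squared error for $\Theta$ over balanced trials with uniform covariates satisfying (C.1) and (C.3). The best exponent among outcome-blind estimators is $2/(\kappa+2)$. The best exponent among all estimators is the strictly larger number $\min\{1/2,\,2/(\kappa+q)\}$.*

## 4 Examples

**Proposition 4.1** *The following hold for every $L>0$.*

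*(i) For $g(x)=x^\gamma$ with $0\le\gamma<1$, $\lambda_k\asymp k^{-1-\gamma}$.*

*(ii) Let $0<x_0<2L$. Then $\lambda_k\asymp k^{-1}$ for $g(x)=I(x>x_0)$, and $\lambda_k\asymp k^{-2}$ for the Huber weight $g(x)=\min(x,x_0)$.*

*(iii) The functions $\tanh x$ and $\arctan x$ are regular with $q=0$.*

*(iv) Every nondecreasing $g$ that equals a positive constant on $[x_0,\infty)$ for some $x_0<L$ is regular.*

The functions in (i) and (ii) are thus regular, and Theorem 3.2(c) applies to them. The functions $x^3$ and $\sinh x$ have finite rank by their addition formulas. Table 1 collects the results.

**Table 1:** Minimax regret exponents over $\mathscr P_0$ for $s=1$ and $\alpha=\infty$.

| $g(x)$ | Spectrum | Exponent | $d=10$ |
|---|---|---|---|
| $x$ | linear case | $1/2$ | $1/2$ |
| $x^3$, $\sinh x$ | finite rank | $\min\{1/2,\,4/(d+4)\}$ | $2/7$ |
| $\tanh x$, $\arctan x$ | $q=0$ | $\min\{1/2,\,2/d\}$ | $1/5$ |
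| $\min(x,x_0)$ | $q=1/2$ | $\min\{1/2,\,4/(2d+1)\}$ | $4/21$ |
| $\sqrt x$ | $q=2/3$ | $\min\{1/2,\,6/(3d+2)\}$ | $3/16$ |
| $1$, $I(x>x_0)$ | $q=1$ | $\min\{1/2,\,2/(d+1)\}$ | $2/11$ |

## 5 Discussion

The matching function determines both the target of M-learning and the rate at which that target can be learned. For regular $g$, its effect on the minimax exponent is captured by the single number $q$. Because (C.1) refers to the expected comparisons defined by $g$, each row of Table 1 has its own smoothness class as well as its own value function.

Some cases remain open. If an infinite-rank $g$ is not regular, our results only place its exponent between $\min\{\rho_1,\rho_3(q)\}$ and $\min(\rho_1,\rho_2)$. The lower bound behind Theorem 3.2(b) holds along a sequence of sample sizes. Part (c) covers all large sample sizes but leaves a factor $\log n$. Finally, the tuning of (1) uses $s$ and $\alpha$, and we have not studied adaptive tuning or finite-sample performance.

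## Appendix

**Proof of Theorem 3.1.** We may assume that $n$ is large. Put $G_a(h)=p_a(h)f_a^h$ and
$$\theta(h)=\langle G_1(h),TG_{-1}(h)\rangle=p_1(h)p_{-1}(h)\Delta(h),\qquad\theta_Q=\int_Q\theta.$$
The functions $G_a(h)$ are uniformly bounded, and $h\mapsto TG_a(h)(r)$ has Hölder norm at most $C$, uniformly in $r$. By skew-adjointness, $\theta$ is continuous.

If $\Delta$ has no zero in $Q$, its sign is constant there, and $Q$ contributes at most $C|\hat\theta_Q-\theta_Q|$ to the regret. On the other cubes $\tau_h\le\sqrt d\,t$. By (C.2) with $x=dt^2$, their total contribution is at most $C\epsilon$. Therefore
$$\operatorname{Reg}(\widehat{\mathscr D})\le C\epsilon+C\sum_Q|\hat\theta_Q-\theta_Q|.\tag{3}$$
Since $\epsilon\ge n^{-\rho_1}$, we have $t^d\ge1/n$, so $\delta_j\le t$. Write $\hat\theta_{Qj}$ for the contribution of band $j$ to (1).

*Bias.* Apply $\Pi=\Pi_{\delta_j}$ in the variable $h$. It is an orthogonal projection and commutes with $T$, so
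$$\int_Q\langle G_1,TP_jG_{-1}\rangle-E\hat\theta_{Qj}=\int_Q\big\langle(1-\Pi)G_1,\,TP_j(1-\Pi)G_{-1}\big\rangle.\tag{4}$$
We have $|\langle u,TP_jv\rangle|\le\sigma_j^{-1}\|Tu\|\|Tv\|$, and Taylor's theorem gives $\|(1-\Pi)TG_a(h)\|\le C\delta_j^s$. Thus (4) is at most $Ct^d\epsilon\beta_j$ in absolute value. The omitted operator $T-\sum_{j\le J}TP_j$ has norm at most $\epsilon$. Since $\sum_j\beta_j\le4$, it follows that $\sum_Q|E\hat\theta_Q-\theta_Q|\le C\epsilon$.

*Variance.* Let $U(Z,Z')$ be the kernel of the U-statistic $\hat\theta_{Qj}$. By (C.3),
$$EU^2\le Ct^d\delta_j^{-d}\iint\psi_j^2\le Ct^d\delta_j^{-d}\sigma_j^2N_j.$$
The kernel vanishes unless the covariates share a cube of side $\delta_j$. By Cauchy–Schwarz, its conditional expectation given either argument has second moment at most $C\delta_j^dEU^2\le Cn^{-1}EU^2$. The Hoeffding decomposition then gives
$$\operatorname{Var}(\hat\theta_{Qj})\le Cn^{-2}t^d\delta_j^{-d}\sigma_j^2N_j.\tag{5}$$
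Summing standard deviations and substituting the calipers yields
$$\sum_{Q,j}\operatorname{sd}(\hat\theta_{Qj})\le C\frac{\epsilon^{-1/(2\alpha)}}{\sqrt n}\sum_j\sigma_jN_j^{1/2}+C\epsilon\,\frac{\epsilon^{-1/\rho_2}}{n}\,W,\qquad W=\sum_{j\le J}\beta_j^{-\kappa/4}\sigma_j^{1-\kappa/4}N_j^{1/2}.$$
The first term is $O(\epsilon)$, because $N_j\le C/\sigma_j$ and $\epsilon\ge n^{-\rho_1}$. In case (a), $W$ is bounded and the second term is also $O(\epsilon)$.

In case (b), $N_j\le C\sigma_j^{-\nu}$. Put $e=1-\kappa/4-\nu/2$.

- If $e<0$, the bound $\beta_j\ge(J+1-j)^{-2}$ gives $W\le C\epsilon^e$. Since $1/\rho_2-e=1/\rho_3(\nu)$, the second term is $O(\epsilon)$.
- If $e\ge0$, then $W$ is at most a power of $\log n$. Also $2/\rho_2<1/\rho_1+1/\rho_3(\nu)$, so $\min\{\rho_1,\rho_3(\nu)\}<\rho_2$. Hence $\epsilon^{-1/\rho_2}/n$ is a negative power of $n$, and the second term is again $O(\epsilon)$.

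Substitution in (3) completes the proof. □

The lower bounds need three lemmas. Fix $L'>L$ and define
$$\Gamma(\sigma)=\sum_k\log\{1+\lambda_k(L')^2/\sigma^2\}.$$
The first lemma is related to the leverage bounds for Fourier-constrained signals of Avron et al. (2019). Its proof combines translation with the log-determinant identity familiar from sequential regression (e.g., Abbasi-Yadkori et al., 2011).

**Lemma A.1** *Let $\ell=\min(L,L'-L)$. For all $\sigma>0$ and $u\in L^2[-L,L]$,*
$$\|Tu\|_\infty^2\le\ell^{-1}\Gamma(\sigma)\,\big(\|Tu\|^2+\sigma^2\|u\|^2\big).$$

*Proof.* Let $k_y=\psi(y-\cdot)\in L^2[-L',L']$ for $|y|\le L'$. Since $\psi$ is monotone and bounded on $[-2L',2L']$,
$$\|k_y-k_{y'}\|^2\le C|y-y'|.\tag{6}$$
By reflection it suffices to bound $Tu(r)$ for $r\in[0,L]$. For $x\in[0,\ell]$, set
$$\Sigma_x=\sigma^2\,\mathrm{Id}+\int_r^{r+x}k_y\otimes k_y\,dy.$$
Extend $u$ by zero and put $u_x=u(\cdot-x)$, which is supported in $[-L',L']$. For $y\in[r,r+x]$ we have $\langle k_y,u_x\rangle=Tu(y-x)$. Consequently
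$$\langle u_x,\Sigma_xu_x\rangle=\sigma^2\|u\|^2+\int_{r-x}^r(Tu)^2\le\sigma^2\|u\|^2+\|Tu\|^2.$$
By Cauchy–Schwarz,
$$Tu(r)^2=\langle k_{r+x},u_x\rangle^2\le\langle k_{r+x},\Sigma_x^{-1}k_{r+x}\rangle\,\big(\sigma^2\|u\|^2+\|Tu\|^2\big).$$
By (6), $\Sigma_x-\sigma^2\mathrm{Id}$ is continuously differentiable in trace norm. The first factor on the right is therefore the derivative of $\log\det(\Sigma_x/\sigma^2)$. Its integral over $[0,\ell]$ is at most $\Gamma(\sigma)$, because $\Sigma_\ell\preceq\sigma^2\mathrm{Id}+T_{L'}^*T_{L'}$. Integrating the inequality proves the lemma. □

A *$(\sigma,b,N)$-pair* is a random pair of functions $(u,v)$ that takes finitely many values, has the same law as $(-u,-v)$, and satisfies
$$\int u=\int v=0,\qquad\langle u,T1\rangle=0,\qquad\langle u,Tv\rangle=b>0,\tag{7}$$
$$\|u\|_\infty,\|v\|_\infty\le1,\qquad\|Tu\|_\infty,\|Tv\|_\infty\le\sigma,\tag{8}$$
$$E\big(\langle u,\tilde u\rangle+\langle v,\tilde v\rangle\big)^2\le C/N.\tag{9}$$
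Here $(\tilde u,\tilde v)$ is an independent copy. Constants do not depend on $\sigma$, $b$ or $N$.

**Lemma A.2** *Suppose that $T$ has $N\ge4$ singular values in $[\sigma',\sigma]$, where $0<\sigma'\le\sigma\le1/2$. Then there is a $(\sigma,b,N)$-pair with*
$$c\,\sigma\Big(\frac{\sigma'}\sigma\Big)^4\frac{N}{\Gamma(\sigma)\log(1/\sigma')}\le b\le\sigma.$$

*Proof.* Let $\mathcal E$ be the corresponding singular subspace. The operator $T$ maps $\mathcal E$ onto itself, and $M=T/\sigma$ is a contraction on it. Each $z\in\mathcal E$ equals $Ty$ with $\|y\|\le\|z\|/\sigma'$. Lemma A.1 and (6) give
$$|z(r)|^2\le C\Gamma(\sigma)(\sigma/\sigma')^2\|z\|^2,\qquad|z(r)-z(r')|\le C|r-r'|^{1/2}\|z\|/\sigma'.\tag{10}$$

Choose orthonormal $e_1,\dots,e_{N-3}$ in $\mathcal E$ that are orthogonal to $1$, $T1$ and $T^21$. With independent uniform signs $\xi_k$, let
$$z=(N-3)^{-1/2}\sum_k\xi_ke_k,$$
so that $\|z\|=1$. By (10) and Hoeffding's inequality, $M^lz(r)$ is sub-Gaussian with variance proxy $C\Gamma(\sigma)(\sigma/\sigma')^2/N$ for each $r$ and each $l=0,1,2$. Put
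$$B^2=C'(\sigma/\sigma')^2\,\Gamma(\sigma)\log(1/\sigma')/N.$$
Since $\Gamma(\sigma)\ge cN(\sigma'/\sigma)^2$, we have $B^2\ge cC'$. Take a union bound over a grid of mesh $\sigma'^2$, and use the second inequality in (10) between grid points. For a large constant $C'$, we obtain $B\ge1$ and
$$P\Big(\max_{l\le2}\|M^lz\|_\infty\le B\Big)\ge\frac12.$$

Condition on this event, which is symmetric under $z\mapsto-z$, and define
$$v=\frac zB,\qquad u=\frac{\sigma'^2}{\|Tz\|^2}\,\frac{Mz}B.$$
The first factor in $u$ is at most one, so (8) holds. The orthogonality constraints give (7), with $b=\sigma'^2/(\sigma B^2)$.

Before conditioning, for $l=0,1$,
$$E\langle M^lz,M^l\tilde z\rangle^2=(N-3)^{-2}\sum_{k,k'}\langle M^le_k,M^le_{k'}\rangle^2\le\frac1{N-3}.$$
Conditioning both copies multiplies this bound by at most four, which proves (9). □

The next lemma uses a hypercube of mixtures, in the manner of Robins et al. (2009) and Bonvini et al. (2023). Only the outcome distributions are perturbed.

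**Lemma A.3** *Over $\mathscr P_0$, the following hold.*

*(i) If $\alpha\ge s/d$, then $\mathcal R_n\ge cn^{-\rho_1}$.*

*(ii) If a $(\sigma,b,N)$-pair exists with $\sigma,b\le1$ and*
$$\sigma^\kappa\le\min(n^{-1},b^{1/\alpha}),\qquad n^2b^{1/\alpha}\sigma^\kappa\le N,\tag{11}$$
*then $\mathcal R_n\ge cb$.*

*Proof.* We begin with (ii).

*Construction.* Let $\delta$ and $t$ be the largest dyadic numbers not exceeding $\sigma^{1/s}$ and $b^{1/(\alpha d)}$, respectively. By (11), $\delta\le t$. Divide $[0,1]^d$ into regions $Q$ of side $t$, and divide these into cells $S$ of side $\delta$.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is positive exactly on $(0,1)^d$. Let $\varphi_Q$ and $\varphi_S$ be its rescaled copies, except that $\varphi_Q\equiv1$ when $\alpha=\infty$. For $h\in S\subset Q$, put $\phi(h)=\varphi_Q(h)\varphi_S(h)$. Then $\int\phi^2\ge c$.

Give each region a sign $\omega_Q$, and give each cell an independent copy $(u_S,v_S)$ of the pair. Let $u_0(r)=r$. For a small constant $\eta>0$ and a number $\zeta>0$, define
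$$\bar f^h=\frac1{2L}+\eta\phi(h)v_S,\qquad f_a^h=\bar f^h+a\,\omega_Q\{\eta\phi(h)u_S+\zeta\varphi_Q(h)u_0\}.\tag{12}$$

*Membership in $\mathscr P_0$.* For small $\eta$ and $\zeta$, these are densities with values in $[1/(4L),1/L]$. By (8),
$$\|m_a(r,\cdot)\|_s\le g(2L)+C(\eta\sigma\delta^{-s}+\zeta t^{-s}).$$
Thus (C.1) and (C.3) hold when $\eta$ and $\zeta t^{-s}$ are small.

For $f\ge0$, the function $Tf$ is nondecreasing, so $\langle u_0,Tf\rangle\ge0$. Moreover,
$$\langle u_0,T1\rangle=\tfrac12\iint(r-r')\psi(r-r')\,dr\,dr'>0.$$
Hence $c\le\langle u_0,T\bar f^h\rangle\le C$. Skew-adjointness and (7) give
$$\omega_Q\Delta(h)=2\eta^2b\,\phi(h)^2+2\zeta\varphi_Q(h)\langle u_0,T\bar f^h\rangle.\tag{13}$$
If $\alpha=\infty$, this is positive everywhere. Otherwise it vanishes exactly on the boundaries of the regions. Since $\varphi$ vanishes to infinite order at its boundary,
$$|\Delta(h)|\le C(\eta^2b+\zeta)(\tau_h/t)^{\alpha d}.$$
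Now $t^{\alpha d}\asymp b$ and $\tau^{\alpha d}e^{-\tau^2/x}\le Cx^{\alpha d/2}$. Thus (C.2) holds when $\eta$ and $\zeta/b$ are small.

*Indistinguishability.* Let $\mathbb M_\omega$ be the law of the sample, averaged over the pairs. Consider sign vectors $\omega,\omega'$ that differ in one region. First set $\zeta=0$ and let the sample size be Poisson with mean $2n$. The cells are then independent, each with mean count $\mu=2n\delta^d\le2$.

Within a cell, let $P_*$ be the uniform law of $(H,A,R)$. Under (12), an observation has density $1+Y$ with respect to $P_*$, where
$$Y=2L\eta\,\phi(h)\{v(r)+a\omega_Qu(r)\},\qquad\int Y\,dP_*=0.$$
The chi-squared divergence of the mixed Poisson process from the uniform one equals $Ee^X-1$, where $X=\mu\int Y\tilde Y\,dP_*$. Averaging over $a$ removes the cross terms. Hence $X$ is $\langle u,\tilde u\rangle+\langle v,\tilde v\rangle$ times a nonrandom factor in $[0,C\mu\eta^2]$. It is bounded and symmetric, so (9) gives
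$$Ee^X-1\le CEX^2\le C\mu^2\eta^4/N.$$

Squared Hellinger distance is at most the chi-squared divergence and is subadditive over products. Use the triangle inequality in each cell, and sum over the $(t/\delta)^d$ affected cells. The squared Hellinger distance between the two Poisson experiments is at most
$$C\eta^4n^2t^d\delta^d/N\le C\eta^4,$$
by (11).

Total variation is nondecreasing in the sample size, and the Poisson size is at least $n$ with probability at least $1/2$. The total variation at size $n$ is therefore at most $C\eta^2$. Restoring $\zeta$ adds at most $Cn\zeta$. Choose $\eta$ small, and then $\zeta>0$ small depending on $n$, $\sigma$ and $b$. This gives $\operatorname{TV}(\mathbb M_\omega,\mathbb M_{\omega'})\le1/2$.

*Regret.* Draw the signs $\omega_Q$ uniformly. At each $h\in Q$, any procedure disagrees with $\omega_Q$ with probability at least $1/4$. By (13), its average regret is at least $\tfrac12\eta^2b\int\phi^2\ge cb$. This proves (ii).

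For (i), put $b=n^{-\rho_1}$, choose $t$ as above, and use (12) with $\eta=0$ and $\zeta=c'b$. No pair is needed. Since $\alpha d\ge s$, we have $\zeta t^{-s}\le Cc'$, so the membership checks apply for small $c'$. Neighboring sample laws have squared Hellinger distance at most $Cnt^d\zeta^2\le Cc'^2$. The last step and (13) give regret at least $c\zeta$. □

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1, since $\lambda_k=O(k^{-1/\nu})$ for every $\nu>q$, and also for $\nu=q$ in part (c). It remains to prove the lower bounds over $\mathscr P_0$. Lemma A.3(i) covers the cases in which the minimum equals $\rho_1$.

(a) There are bounded functions $u,v$ with zero integrals and $\langle u,Tv\rangle\ne0$. Otherwise, testing against derivatives of smooth compactly supported functions would give $\psi''=0$ as a distribution on $(-2L,2L)$. Since $\psi$ is odd and monotone, $g$ would then be linear.

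The skew form is nondegenerate on the plane spanned by $u$ and $v$. In this plane choose $u_1\ne0$ with $\langle u_1,T1\rangle=0$, and then $v_1$ with $\langle u_1,Tv_1\rangle>0$. After a fixed rescaling, a uniform random sign times $\sigma(u_1,v_1)$ is a $(\sigma,c\sigma^2,\sigma^{-4})$-pair for every $\sigma\le1$, with $c\le1$.

If $\rho_2<\rho_1$, then $\kappa>4+2/\alpha$. The choice $\sigma^2=n^{-\rho_2}$ then satisfies (11) for large $n$, and Lemma A.3(ii) applies.

(b) Suppose $\rho_3(q)<\rho_1$. Since $q\le1$, this implies $\kappa>3+1/\alpha$. Fix a small $\iota>0$. By (G.1), choose $L'>L$ with $q(L')<q+\iota$. The inequality $\log(1+x^2)\le Cx^{q+\iota}$ gives $\Gamma(\sigma)\le C\sigma^{-q-\iota}$.

There are arbitrarily small $\sigma$ for which $[\sigma^{1+\iota},\sigma]$ contains $N\ge\max(4,\sigma^{-q+\iota})$ singular values:

- If $q>0$, take $\iota<q$. The definition of $q$ forces $N_j>(2\sigma_j)^{-q+\iota}$ infinitely often. Take $\sigma=2\sigma_j$.
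- If $q=0$, then $\lambda_{k+3}\ge\lambda_k^{1+\iota}$ infinitely often. Otherwise $\log(1/\lambda_k)$ would grow geometrically, contrary to (G.2). Take $\sigma=\lambda_k$.

For all sufficiently small such $\sigma$, Lemma A.2 gives a pair with
$$\sigma^{1+7\iota}\le b\le\sigma,\qquad N\ge\sigma^{-q+\iota}.\tag{14}$$
Take $n=\lfloor\sigma^{-(\kappa+1/\alpha+q-\iota)/2}\rfloor$. The second condition in (11) follows from (14). The first follows from $\kappa>3+1/\alpha$ when $\iota$ is small. Hence, for infinitely many $n$,
$$\mathcal R_n\ge c\,n^{-2(1+7\iota)/(\kappa+1/\alpha+q-\iota)}.$$
Letting $\iota\downarrow0$ shows that the exponent is at most $\rho_3(q)$.

(c) Again suppose $\rho_3(q)<\rho_1$. Comparison with an integral gives $\Gamma(\sigma)\le C\sigma^{-q}$. For a small constant $c'$ and all small $\sigma$, the interval $[c'\sigma,\sigma]$ contains at least $\sigma^{-q}$ singular values. Lemma A.2 gives $c\sigma/\log(1/\sigma)\le b\le\sigma$. The choice $\sigma=n^{-\rho_3(q)}$ satisfies (11) for all large $n$, which proves the claim. □

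**Proof of Remark 1.** Lemma A.3(i) does not require nonlinearity, so it gives the lower bound. For the upper bound, use (3) with $\epsilon=n^{-\rho_1}$ and $\hat\theta_Q=(2n)^{-1}\sum_iA_iR_iI(H_i\in Q)$. This statistic is unbiased and has variance at most $Ct^d/n$. This is the usual histogram argument under a margin condition; see Blaschzyk and Steinwart (2018). □

**Proof of Theorem 3.3.** *All estimators.* Take $t=1$ in (1). Then $\Theta=4\theta_Q$, and the bias and variance calculations for Theorem 3.1 do not use (C.2). With $1/\alpha=0$, they give the stated upper bound. When $\Delta$ has no zero, the constant rule $\operatorname{sign}(\hat\Theta)$ has regret at most $|\hat\Theta-\Theta|$. Theorem 3.2(b) with $\alpha=\infty$ therefore gives the lower bound.

*Outcome-blind upper bound.* Replace the sum over bands in (1) by $K_\delta(H_i,H_{i'})\psi(R_i-R_{i'})$. Take $\delta$ to be the largest dyadic number with $\delta^s\le n^{-2/(\kappa+2)}$, so that $\delta^d\le1/n$. Identity (4), with $T$ in place of $TP_j$, bounds the bias by $C\delta^s$. The argument for (5) bounds the variance by $Cn^{-2}\delta^{-d}$. The root mean squared error is thus $O(n^{-2/(\kappa+2)})$.

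*Outcome-blind lower bound.* Use a pair satisfying (14) in (12), with one region, $\varphi_Q\equiv1$, $\omega_Q=1$ and $\zeta=0$. Every resulting distribution has $\Theta=2\eta^2b\int\phi^2$. Condition on the covariates and treatments, and let
$$X=\sum w_{ij}\,\phi(H_i)\phi(H_j),$$
where the sum is over treated–control pairs in the same cell. By symmetry and independence across cells, the conditional mean of (2) under the mixture is $2\eta^2bX$. Its conditional mean squared error is therefore at least $cb^2(X-\int\phi^2)^2$.

Now let the outcomes be uniform in both arms. The doubly centered part of $\psi(R_i-R_j)$ is nonzero by the first step in the proof of Theorem 3.2(a). These parts are orthogonal across distinct pairs and to all functions of a single outcome. The conditional variance of (2) is therefore at least $c\sum w_{ij}^2$.

With probability at least $1/2$, at most $2n^2\delta^d$ pairs share a cell. On that event, Cauchy–Schwarz gives $\sum w_{ij}^2\ge X^2/(2n^2\delta^d)$. The covariates and treatments have the same law in both experiments. Adding the two errors shows that the maximal mean squared error is at least
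$$c\inf_{x\in\mathbb R}\Big\{b^2\Big(x-\int\phi^2\Big)^2+\frac{x^2}{n^2\sigma^\kappa}\Big\}\ge c\min(b^2,n^{-2}\sigma^{-\kappa}).$$
For $n=\lfloor\sigma^{-(\kappa+2)/2}\rfloor$, this is at least $c\sigma^{2+14\iota}$. Letting $\iota\downarrow0$ bounds the exponent by $2/(\kappa+2)$. □

**Proof of Proposition 4.1.** For the upper bounds, use the compression in Section 2.2. The Fourier coefficients of $\chi\psi$ are $O(k^{-1-\gamma})$ in (i), and $O(k^{-1})$ and $O(k^{-2})$ in the two cases of (ii). In (iii) they decay faster than every power, so $q(\cdot)\equiv0$.

For the lower bounds, fix an open subinterval of $[-L,L]$ of length $\ell$. Let $\mathcal U_k$ be spanned by $k$ adjacent translates, within this interval, of a fixed nonnegative smooth bump rescaled to width $\ell/k$. For $u\in\mathcal U_k$, we have $\|u'\|\asymp k\|u\|$ and $\|u''\|\asymp k^2\|u\|$. For fixed $\xi_0>0$ and large $k$, we also have
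$$\int_{|\xi|\le\xi_0}|\hat u(\xi)|^2\,d\xi\ge k^{-Ck}\|u\|^2.\tag{15}$$
To see this, write $\hat u$ as the transform of one bump times a polynomial of degree less than $k$ in $e^{-i\ell\xi/k}$. The first factor has modulus at least $c/k$ on this range. On the corresponding arc, choose $k$ points separated by $c/k^2$ at which the polynomial is at most $C\sqrt k$ times its $L^2(d\xi)$ norm. Lagrange interpolation bounds its coefficients by $k^{Ck}$ times that norm, which gives (15).

We now apply the min–max principle to $\mathcal U_k$ or to its image under differentiation. Derivatives of $\psi$ are distributional.

(i) The transform of $\psi'$ is a positive multiple of $|\xi|^{-\gamma}$. Integration by parts and Jensen's inequality give
$$\|u'\|\|Tu\|\ge|\langle u,\psi'*u\rangle|=c\int|\xi|^{-\gamma}|\hat u|^2\ge ck^{-\gamma}\|u\|^2.$$
Hence $\lambda_k\ge ck^{-1-\gamma}$.

(ii) Use the interval $(-L,-L+\min\{x_0,2L-x_0\})$. On $[-L,L]$, the threshold weight gives $Tu'=u(\cdot-x_0)$, and the Huber weight gives $Tu''=-u(\cdot-x_0)$. Both have norm $\|u\|$. Hence $\lambda_k\ge c/k$ and $\lambda_k\ge c/k^2$, respectively.

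(iii) The transform of $\psi'$ is positive and continuous. The argument in (i), combined with (15), gives $\lambda_k\ge k^{-Ck}$. This implies (G.2).

(iv) Use the interval $(-L+x_0,L-x_0)$. Then $Tu'=\psi'*u$, and this convolution is supported in $[-L,L]$. Since $\psi'$ is a nonzero finite positive measure, its transform is bounded away from zero near the origin. Plancherel's identity and (15) give $\lambda_k\ge k^{-Ck}$, so (G.2) holds.

For (G.1), split $[-L',L']$ into finitely many intervals of length less than $L/2$. Each resulting block of $T_{L'}$ either has a constant kernel or is a translate of a block of $T_L$. Summability of the $\nu$th powers of singular values is preserved under finite sums of operators. Hence $q(L')=q(L)$ for all $L'>L$. □
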